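\documentclass[a4paper]{article}

\usepackage{amsthm,mathtools,amssymb}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Conj}[Lem]{Conjecture}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Rm}[Lem]{Remark}
\newtheorem{Notation}[Lem]{Notation}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sm}{\mathbb{S}^m}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Har}{\mathcal{H}}

\begin{document}

\title{The Shape of Long Time Limits of Diffusion Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability distribution on a manifold can have a whole set of means. For diffusion means, this set depends on a time parameter, and on spheres and real projective spaces its accumulation points for long times are known to be extrinsic means. When the extrinsic mean is not unique, this leaves open whether the diffusion mean sets converge and what their limit can look like. Here, we show that on spheres and on real, complex and quaternionic projective spaces they always converge in Hausdorff distance, and we determine exactly which hypersurfaces occur as limits. They are the isoparametric hypersurfaces on which an associated Jacobi polynomial is extremal. On the real projective plane this leads to a complete list of limits: the whole plane, all nonempty finite sets, and the round circles with radius in one explicit sequence. The main step is a rigidity theorem for spherical harmonics. In every dimension and degree, a spherical harmonic with a hypersurface of critical points is a polynomial in a Cartan--M\"unzner polynomial.
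\end{abstract}

\section{Introduction}

Location statistics on manifolds are usually defined as minimizers of an expected loss, following \cite{Frechet}. Squared geodesic distance yields the \textit{intrinsic mean set}, and squared distance in an ambient Euclidean space yields the \textit{extrinsic mean set}, see \cite{BP}. The negative logarithm of the heat kernel at time $t$ yields the \textit{diffusion mean set} of \cite{EHHS}. On a compact manifold none of these need be a single point. For recent results on nonuniqueness of Fr\'echet means see \cite{HL}, and for limit theorems linking diffusion means to intrinsic means see \cite{Cao}.

The limit $t\to\infty$ was studied on spheres by \cite{EHHS} and on real projective spaces by \cite{DE}. In both cases, limits of diffusion means are extrinsic means. This identifies the limit if the extrinsic mean is unique. Otherwise it gives only an inclusion. The Kuratowski limit sets of \cite{DE} might then be empty, and the extrinsic mean set which contains them may be the whole space.

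In the present paper, we ask \emph{which sets are long time limits of diffusion means}. At a fixed large time there is little restriction, since any given nonempty real algebraic set is the diffusion mean set of some distribution (Remark~\ref{rm:fixed}). The limit turns out to be much more rigid. We show that it exists for every distribution on a sphere or on a real, complex or quaternionic projective space (Theorem~\ref{thm:exist}). If it has codimension one, it contains an entire isoparametric hypersurface, and we determine precisely which hypersurfaces are limits (Theorem~\ref{thm:main}). On $\RP^2$ we obtain all limit sets (Theorem~\ref{thm:rp2}).

The rigidity comes from a classification of the spherical harmonics which have a hypersurface of critical points (Theorem~\ref{thm:harm}). This is a version of Schiffer's problem, which asks for the domains carrying a Neumann eigenfunction with constant boundary values. \cite{Shklover} showed that isoparametric hypersurfaces bound such domains in spheres; see also \cite{PS}. The converse is false for eigenfunctions on a domain, as \cite{FMW} have shown on $\mathbb{S}^2$. We prove that it is true for eigenfunctions on the whole sphere. \cite{JM} showed that an eigenfunction depends only on the distance to a critical hypersurface if that hypersurface is assumed to be an orbit of local isometries. We assume no symmetry, and the hypersurfaces which occur need not be homogeneous. Our argument develops the orthogonality argument by which \cite{BC} excluded nonnegative factors of harmonic polynomials.

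\section{Preliminaries}

We first fix the spaces and their heat kernels. Integrals are taken with respect to normalized volume. On the unit sphere $\Sm\subset\R^{m+1}$, we write $\nabla$ for the gradient, $\Delta$ for the Laplace--Beltrami operator and $\Har_n$ for the real spherical harmonics of degree $n$. Thus $\Delta=-\lambda_n$ on $\Har_n$, where $\lambda_n=n(n+m-1)$.

\begin{Def}[Spheres and projective spaces]
Throughout, $\M=\Sm/G$ has dimension at least two and carries the quotient metric. Here $G$ is trivial, or $G$ is the group of unit scalars of $\mathbb{F}\in\{\R,\mathbb{C},\mathbb{H}\}$ and $\R^{m+1}$ is regarded as an $\mathbb{F}$-vector space. We identify functions on $\M$ and subsets of $\M$ with their lifts under the quotient map $\pi$. In particular, a subset of $\M$ is \emph{semialgebraic} of a given codimension if its lift is.
\end{Def}

If $G$ is trivial, put $\kappa=1$ and $u(x,y)=\langle x,y\rangle$. Otherwise, put $\kappa=2$ and $u(x,y)=|\langle x,y\rangle_{\mathbb{F}}|^2$.

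\begin{Thm}[Heat kernel expansion, see \citealp{Gine}]\label{thm:heat}
The eigenspaces of $-\Delta$ on $\M$ are the spaces $V_l$ of $G$-invariant elements of $\Har_{\kappa l}$, $l\ge0$, with eigenvalues $\Lambda_l=\lambda_{\kappa l}$. The reproducing kernel of $V_l$ is $Z_l(u(x,y))$, where $Z_l$ is a polynomial of degree $l$ with positive leading coefficient, and $|Z_l(u(x,y))|\le\dim V_l$. The heat kernel $p$ of $\frac12\Delta$ satisfies
\[
\operatorname{vol}(\M)\,p(x,y,t)=1+\sum_{l=1}^\infty q^{\Lambda_l}Z_l(u(x,y)),\qquad q=e^{-t/2}.
\]
\end{Thm}

\begin{Def}[Diffusion means, \citealp{EHHS}]
For a random variable $X$ on $\M$ and $t>0$, the \emph{diffusion mean set} is
\[
E_t(X)=\argmin_{y\in\M}\E[-\ln p(X,y,t)].
\]
If these compact sets converge in Hausdorff distance $d_H$ as $t\to\infty$, we denote their compact limit by $E_\infty(X)$.
\end{Def}

Next, we recall the structure of isoparametric hypersurfaces of the sphere, that is, hypersurfaces with constant principal curvatures. A textbook account is \citet[Chapter~3]{CR}.

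\begin{Thm}[\citealp{Cartan,Muenzner}]\label{thm:CM}\leavevmode
\begin{enumerate}[1)]
\item If $|\nabla Q|^2$ and $\Delta Q$ are smooth functions of a smooth function $Q$ on $\Sm$, then every connected regular piece of a level set of $Q$ is isoparametric.
\item Let $\Sigma\subset\Sm$ be a connected isoparametric hypersurface, not necessarily closed, with $g$ distinct principal curvatures. Then $g\in\{1,2,3,4,6\}$, and the multiplicities alternate between $m_1,m_2\ge1$ with $m-1=g(m_1+m_2)/2$. There is a homogeneous polynomial of degree $g$ whose restriction $F:\Sm\to[-1,1]$ satisfies
\[
|\nabla F|^2=g^2(1-F^2),\qquad \Delta F=-\lambda_gF+\tfrac12g^2(m_2-m_1).
\]
The level sets $F^{-1}(s)$, $|s|<1$, are connected parallel isoparametric hypersurfaces, and one of them contains $\Sigma$. On a great circle normal to them, $F=\cos g\theta$ for a suitable arc length parameter $\theta$.
\end{enumerate}
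\end{Thm}

We call the functions $F$ arising in this way \emph{Cartan--M\"unzner polynomials}. With $\alpha=(m_1-1)/2$ and $\beta=(m_2-1)/2$, the chain rule gives
\begin{equation}\label{eq:radial}
\Delta\varphi(F)=g^2\Big[(1-s^2)\varphi''(s)+\big(\beta-\alpha-(\alpha+\beta+2)s\big)\varphi'(s)\Big]_{s=F}.
\end{equation}
The operator in brackets is the Jacobi operator. Its polynomial eigenfunctions are the multiples of the Jacobi polynomials $P_j=P_j^{(\alpha,\beta)}$, with eigenvalues $-j(j+\alpha+\beta+1)=-\lambda_{gj}/g^2$. Hence $P_j(F)\in\Har_{gj}$. The next lemma is Sonin's classical argument, see \citet[Chapter~VII]{Szego}.

\begin{Lem}\label{lem:sonin}
Let $\varphi=\pm P_j$ with $j\ge1$. Then $\varphi$ attains its maximum over $[-1,1]$ in at most two points, and its critical points in $(-1,1)$ are nondegenerate. If $\alpha=\beta=0$ and $j$ is even, then $P_j$ is maximal exactly at $\pm1$ and minimal exactly at $\pm\xi$, where $\xi$ is the largest zero of $P_j'$.
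\end{Lem}
\begin{proof}
Put $\mu=j(j+\alpha+\beta+1)$ and $S=\mu\varphi^2+(1-s^2)\varphi'^2$. The differential equation gives
\[
S'=2\big((\alpha+\beta+1)s-(\beta-\alpha)\big)\varphi'^2 .
\]
So $S$ takes each value at most twice on $[-1,1]$. At every maximum point, including an endpoint, $S=\mu(\max\varphi)^2$. This proves the first claim. If $\varphi'=\varphi''=0$ at an interior point, then $\varphi=0$ there as well, and the differential equation forces $\varphi\equiv0$.

For $\alpha=\beta=0$, the function $S$ is even and strictly increasing on $[0,1]$. Thus the values of $|P_j|$ at critical points increase with $|s|$ and are smaller than $P_j(1)=1$. The last critical point $\xi$ is a local minimum, so $P_j(\xi)<0$ by the differential equation. The last claim follows.
\end{proof}

Finally, we need two facts from real analytic geometry.

\begin{Thm}[\citealp{vdD,vdDM}]\label{thm:omin}
Call a set or function \emph{definable} if it can be described by a first order formula over the ordered field $\R$, using real constants and restrictions of analytic functions to compact boxes in their domains. A definable function $f:(0,\varepsilon)\to\R$ either vanishes near $0$ or satisfies $f(q)\sim cq^a$ as $q\to0$, for some $c\ne0$ and $a\in\mathbb{Q}$. A set described by a first order formula involving only polynomials is semialgebraic (Tarski--Seidenberg).
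\end{Thm}

\section{Limit Sets of Diffusion Means on Spheres and Projective Spaces}

We begin with the rigidity theorem for spherical harmonics. We then expand the likelihood in powers of $q$ and find that its first nonconstant coefficient is, up to a constant, a single spherical harmonic. The expansion yields the existence of the limit, and the rigidity theorem yields its shape.

\subsection{Critical Sets of Spherical Harmonics}

Let $\Pol=\bigoplus_n\Har_n$ be the ring of polynomial functions on $\Sm$, $m\ge2$. The \emph{degree} of $U\in\Pol$ is the least degree of a polynomial representing it, which is also the degree of its highest harmonic component. We use the following standard facts.
\begin{enumerate}[(a)]
\item Degrees add under multiplication, because $|x|^2$ is irreducible in $\R[x_0,\dots,x_m]$.
\item The ring $\Pol$ is a unique factorization domain of dimension $m$, see \cite{Swan}.
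\item The rotation fields $K_{ij}=x_i\partial_j-x_j\partial_i$ are skew-adjoint and preserve each $\Har_n$. Moreover, $\langle\nabla U,\nabla U'\rangle=\sum_{i<j}(K_{ij}U)(K_{ij}U')$.
\item If $h\in\Har_n$ and $\deg U<n$, then $\int hU=0$ and $\int(K_{ij}h)U=0$.
\end{enumerate}

\begin{Notation}
In this subsection, $h\in\Har_n$ is nonzero, $n\ge1$, and $\Sigma\subset\Sm$ is a connected real analytic hypersurface, not necessarily closed, on which $\nabla h=0$. We write $c$ for the value of $h$ on $\Sigma$ and $I\subset\Pol$ for the ideal of functions vanishing on $\Sigma$. By analyticity, $I$ is prime and does not change if $\Sigma$ is replaced by a nonempty connected open subset.
\end{Notation}

\begin{Lem}[\citealp{BC}]\label{lem:BC}
The square of a nonconstant element of $\Pol$ does not divide $h$.
\end{Lem}
\begin{proof}
If $h=T^2U$ with $\deg T>0$, then $\deg U<n$. Hence $0=\int hU=\int T^2U^2$, which is impossible.
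\end{proof}

\begin{Lem}\label{lem:factor}
There are $Q,R\in\Pol$ with $I=(Q)$ and
\[
h=c+Q^2R .
\]
After shrinking $\Sigma$, we have $\nabla Q\neq0$ on $\Sigma$. Every $U\in\Pol$ with $dQ\wedge dU=0$ on $\Sm$ belongs to $\R[Q]$.
\end{Lem}
\begin{proof}
The prime ideal $I$ contains $h-c\neq0$. Some $m-1$ of the coordinate functions are local coordinates on $\Sigma$, so they are algebraically independent modulo $I$. Thus $I$ has height one, and $I=(Q)$ by (b).

Suppose that $\nabla Q$ vanishes on all of $\Sigma$. Then $Q$ divides each $K_{ij}Q$, and the quotient is constant by (a). It is zero by skew-adjointness. So $Q$ is constant, a contradiction. We may therefore shrink $\Sigma$ as stated. Write $h-c=QR_1$. On $\Sigma$ we have $0=\nabla h=R_1\nabla Q$, so $Q$ divides $R_1$.

If $dQ\wedge dU=0$, then $U$ has a constant value $b$ on $\Sigma$, and $U=b+QU_1$. It follows that $dQ\wedge dU_1=0$. The last claim follows by induction on the degree.
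\end{proof}

Put $d=\deg Q$, so that $\deg R=n-2d$. The key observation is that the level sets of $Q$ have many tangent vector fields whose coefficients, relative to the rotation fields, have degree only $d-1$.

\begin{Lem}\label{lem:composite}
There is a real polynomial $f$ of degree $e\ge2$ with $h=f(Q)$.
\end{Lem}
\begin{proof}
Represent $Q$ by a polynomial of degree $d$ on $\R^{m+1}$. For distinct indices $i,j,l$, consider the vector field
\[
Y=(\partial_iQ)K_{jl}+(\partial_jQ)K_{li}+(\partial_lQ)K_{ij}
\]
on $\Sm$. Up to sign, $YU$ is the $(i,j,l)$ minor of the matrix whose rows are $x$ and the Euclidean gradients of $Q$ and $U$. Hence $YQ=0$, and $dQ\wedge dU=0$ on $\Sm$ if and only if $YU=0$ for all choices of indices.

We have $Yh=Q^2\,YR$ and $\deg YR\le(d-1)+(n-2d)$. Therefore
\[
\int Q^2(YR)^2=\int(Yh)(YR)=\sum_{\text{cyclic}}\int(K_{jl}h)\,\big(\partial_iQ\cdot YR\big)=0
\]
by (d), because $\deg(\partial_iQ\cdot YR)\le n-2$. Thus $YR=0$ for all choices of indices, and $R\in\R[Q]$ by Lemma~\ref{lem:factor}.
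\end{proof}

\begin{Lem}\label{lem:iso}
Both $|\nabla Q|^2$ and $\Delta Q$ belong to $\R[Q]$.
\end{Lem}
\begin{proof}
The eigenvalue equation for $h$ reads
\begin{equation}\label{eq:chain}
f''(Q)|\nabla Q|^2+f'(Q)\Delta Q+\lambda_nf(Q)=0 .
\end{equation}

\noindent\textit{Case 1} ($e\ge3$).
We first show that $f'$ and $f''$ are coprime. Let $\sigma$ be a common irreducible real factor. By \eqref{eq:chain}, $\sigma(Q)$ divides $f(Q)$ in $\Pol$. If $\sigma$ and $f$ were coprime, $\sigma(Q)$ would be a unit, contrary to (a). So $\sigma$ divides both $f$ and $f'$, and hence $\sigma^2$ divides $f$. This contradicts Lemma~\ref{lem:BC}.

We can therefore invert $f''$ modulo $f'$ in \eqref{eq:chain} and obtain
\[
|\nabla Q|^2-a(Q)=f'(Q)\,U
\]
with $U\in\Pol$ and a real polynomial $a$ of degree at most $e-2$. The left side has degree at most $\max\{2d,(e-2)d\}\le(e-1)d=\deg f'(Q)$. So $U$ is constant and $|\nabla Q|^2\in\R[Q]$. Now \eqref{eq:chain} gives $f'(Q)\Delta Q\in\R[Q]$, whence $dQ\wedge d(\Delta Q)=0$. By Lemma~\ref{lem:factor}, $\Delta Q\in\R[Q]$.

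\medskip
\noindent\textit{Case 2} ($e=2$).
Here $R$ is constant and $n=2d$. After dividing $h$ by $R$, we have
\[
h=Q^2-b,\qquad b=\int Q^2>0 .
\]
Put $W=(\Delta+\lambda_d)Q$, which has degree at most $d-1$. Since $\frac12\lambda_{2d}-\lambda_d=d^2$, equation \eqref{eq:chain} becomes
\begin{equation}\label{eq:quad}
|\nabla Q|^2+d^2Q^2+QW=\tfrac12\lambda_{2d}\,b .
\end{equation}
It suffices to show that $W$ is constant. Let a dot denote the derivative along one of the fields $K_{ij}$. Differentiating \eqref{eq:quad} gives
\[
2\langle\nabla Q,\nabla\dot Q\rangle+2d^2Q\dot Q+\dot QW+Q\dot W=0 .
\]
Multiply by $Q\dot W$ and use $Q^2=h+b$ to obtain
\[
\langle\nabla h,\nabla\dot Q\rangle\dot W+2d^2h\,\dot Q\dot W+\tfrac12\dot h\,W\dot W+2d^2b\,\dot Q\dot W+Q^2\dot W^2=0 .
\]
Each of the first three terms is a sum of products of $h$ or some $K_{ij}h$ with a function of degree at most $2d-1$. They integrate to zero by (d), so
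\begin{equation}\label{eq:positive}
2d^2b\int\dot Q\dot W+\int Q^2\dot W^2=0 .
\end{equation}
Rotations commute with $\Delta$, so $\dot W=(\Delta+\lambda_d)\dot Q$. If $\dot Q_i\in\Har_i$ are the harmonic components of $\dot Q$, then
\[
\int\dot Q\dot W=\sum_{i\le d}(\lambda_d-\lambda_i)\int\dot Q_i^2\ge0 .
\]
Hence \eqref{eq:positive} forces $\dot W=0$. This holds for every rotation field, so $W$ is constant.
\end{proof}

\begin{Thm}\label{thm:harm}
Let $m\ge2$, $n\ge1$ and $0\ne h\in\Har_n$. Suppose that $\nabla h$ vanishes on a connected real analytic hypersurface $\Sigma\subset\Sm$, not necessarily closed. Then there are a Cartan--M\"unzner polynomial $F$ of degree $g$, an integer $j\ge2$ with $n=gj$, and a constant $a\neq0$ such that
\[
h=a\,P_j(F).
\]
Moreover, $\Sigma\subset F^{-1}(s)$ for a zero $s\in(-1,1)$ of $P_j'$.
\end{Thm}
\begin{proof}
By Lemma~\ref{lem:iso} and Theorem~\ref{thm:CM}, an open piece of $\Sigma$ lies in a regular level set $F^{-1}(s)$ of a Cartan--M\"unzner polynomial. By analyticity, all of $\Sigma$ does. Since $|\nabla Q|$ is a function of $Q$ and $|\nabla F|$ is a function of $F$, both $Q$ and $F$ are functions of the signed distance from $\Sigma$ near a point of this piece. Thus $dh\wedge dF=0$ on an open set, and hence everywhere.

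The regular level sets of $F$ are connected, so $h=\varphi(F)$ on $\{|F|<1\}$ for some function $\varphi$. On a normal great circle, $h=\varphi(\cos g\theta)$ is a trigonometric polynomial which is even and has period $2\pi/g$. So $\varphi$ is a polynomial. By \eqref{eq:radial}, it is a multiple of some $P_j$ with $n=gj$. Finally, $\nabla h=0$ on $\Sigma$ gives $P_j'(s)=0$, and so $j\ge2$.
\end{proof}

\subsection{Power Series Expansion of the Likelihood}

\begin{Notation}
For a random variable $X$ on $\M$, put
\[
\Theta(q,u)=\ln\Big(1+\sum_{l=1}^\infty q^{\Lambda_l}Z_l(u)\Big),\qquad
\ell(q,y)=\E\big[\Theta(q,u(X,y))\big].
\]
Then $E_t(X)=A_q:=\argmax\ell(q,\cdot)$ for $q=e^{-t/2}$. Further, put $h_l(y)=\E[Z_l(u(X,y))]$, so that $h_l\in V_l$. Since the spaces $V_l$ span a dense subspace of $C(\M)$, the variable $X$ is uniform if and only if $h_l=0$ for all $l\ge1$.
\end{Notation}

\begin{Lem}\label{lem:expansion}
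There are $q_0>0$ and constants $\gamma_l>0$, depending only on $\M$, with the following properties.
\begin{enumerate}[1)]
\item The function $\ell$ is real analytic on $(-q_0,q_0)\times\Sm$, and its Taylor coefficients in $q$ at $q=0$ are polynomials in $y$.
\item If $X$ is not uniform and $k\ge1$ is minimal with $h_k\neq0$, then
\[
\ell(q,y)=c(q)+\gamma_kq^{k\Lambda_1}\big((-1)^{k+1}h_k(y)+q\,r(q,y)\big)
\]
with real analytic functions $c$ and $r$.
\item If $X$ has a density $1+\sum_{l\ge1}v_l$ with finitely many nonzero $v_l\in V_l$, then
\[
\ell(q,y)=a_0(q)+\sum_{l\ge1}a_l(q)v_l(y),
\]
where the $a_l$ do not depend on $X$, and $a_l(q)=(-1)^{l+1}\gamma_lq^{l\Lambda_1}(1+O(q))$ for $l\ge1$.
\end{enumerate}
\end{Lem}
\begin{proof}
The polynomial $Z_l$ is bounded on $[0,1]$ by $\dim V_l$, which grows polynomially in $l$. Bernstein's bound for the growth of a polynomial off an interval gives $|Z_l(u)|\le C^l$ for complex $|u|\le2$. The $\Lambda_l$ are integers with $\Lambda_l\ge l$. So for small $q_0$, the series inside the logarithm is holomorphic and of modulus less than $\frac12$ on $\{|q|<q_0,\ |u|<2\}$. Hence $\Theta$ is holomorphic and bounded there. For $y$ in a complex neighborhood of $\Sm$ we have $|u(x,y)|<2$ for all $x\in\Sm$, and taking expectations shows that $\ell$ is analytic.

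Write $\Theta=\sum_\nu q^\nu\Theta_\nu(u)$. In the expansion of the logarithm, a product $Z_{l_1}\cdots Z_{l_i}$ has degree $l_1+\dots+l_i$ and carries the exponent
\[
\nu=\Lambda_{l_1}+\dots+\Lambda_{l_i}\ge(l_1+\dots+l_i)\Lambda_1 .
\]
Equality holds only if all indices are $1$, because $\Lambda_l/l$ is strictly increasing. Thus each $\Theta_\nu$ is a polynomial, which completes the proof of 1). Moreover, $\deg\Theta_\nu<l$ for $\nu<l\Lambda_1$, and modulo polynomials of degree less than $l$,
\[
\Theta_{l\Lambda_1}\equiv\frac{(-1)^{l+1}}{l}Z_1^l\equiv(-1)^{l+1}\gamma_lZ_l,\qquad\gamma_l>0 .
\]
Expanding the $\Theta_\nu$ in the basis $(Z_l)$ and taking expectations proves 2). For 3), let $a_l(q)$ be the coefficient of $Z_l$ in the orthogonal expansion of $\Theta(q,\cdot)$, and use the reproducing property of $Z_l$.
\end{proof}

In particular, let $h\in V_k$ with $k\ge1$, and let $\varepsilon>0$ be small. If $X$ has density $1+(-1)^{k+1}\varepsilon h$, then
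\begin{equation}\label{eq:realize}
E_t(X)=\argmax h\qquad\text{for all large }t .
\end{equation}

\begin{Rm}\label{rm:fixed}
Let $A\subset\M$ be a nonempty real algebraic set, written as the zero set of a nonnegative $G$-invariant polynomial $\sum_{l=0}^Lv_l$ with $v_l\in V_l$. For every sufficiently large $t$, the numbers $a_1(q),\dots,a_L(q)$ are nonzero. For small $\varepsilon>0$, the density $1-\varepsilon\sum_{l=1}^Lv_l/a_l(q)$ then has diffusion mean set $A$ at time $t$. The restrictions found below arise because the distribution is held fixed as $t\to\infty$.
\end{Rm}

\subsection{Existence of the Limit Set}

\begin{Thm}\label{thm:exist}
For every random variable $X$ on $\M$, the limit $E_\infty(X)$ exists and is nonempty and semialgebraic. There are $C,a>0$, depending on $X$, such that
\[
d_H\big(E_t(X),E_\infty(X)\big)\le Ce^{-at}\qquad\text{for all large }t .
\]
If $X$ is uniform, then $E_\infty(X)=\M$. Otherwise $E_\infty(X)$ has positive codimension, and
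\begin{equation}\label{eq:leading}
E_\infty(X)\subset\argmax\,(-1)^{k+1}h_k ,
\end{equation}
where $k\ge1$ is minimal with $h_k\neq0$.
\end{Thm}
\begin{proof}
We work on $\Sm$ with the chordal distance. By Lemma~\ref{lem:expansion}, the restriction of $\ell$ to $[0,q_0/2]\times\Sm$ is definable, and hence so is $\delta_q(y)=\dist(y,A_q)$. By Theorem~\ref{thm:omin}, these bounded functions converge pointwise to a function $\delta$ as $q\downarrow0$. They are $1$-Lipschitz, so the convergence is uniform. Put $A=\{\delta=0\}$. Then $\sup_A\delta_q\to0$ and $\sup_{A_q}\delta\to0$. By compactness, $A$ is nonempty and $d_H(A_q,A)\to0$. This last function of $q$ is definable, so it is bounded by a positive power of $q$ near $0$. This gives the rate.

To see that $A$ is semialgebraic, put
\[
D(q,y)=\max\ell(q,\cdot)-\ell(q,y),\qquad
\omega(q)=\min\big(\{1\}\cup\{D(q,y):\delta_q(y)\ge q\}\big).
\]
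The function $\omega$ is positive and definable, so there is $N\in\mathbb{N}$ with $\omega(q)>q^N$ for small $q>0$. Define $D_N$ like $D$, with $\ell$ replaced by its Taylor polynomial of order $N$ in $q$. Then $D_N$ is semialgebraic, and $D-D_N=O(q^{N+1})$ uniformly in $y$. For small $q>0$, the sets $B_q=\{y:D_N(q,y)\le q^N/2\}$ therefore satisfy
\[
A_q\subset B_q\subset\{y:D(q,y)\le q^N\}\subset\{y:\delta_q(y)<q\}.
\]
So $A$ is also the limit of the semialgebraic family $B_q$. By the Tarski--Seidenberg theorem, it is semialgebraic.

If $X$ is uniform, then $\ell(q,\cdot)$ is constant. Otherwise, $A_q$ is the set of maximizers of the function $(-1)^{k+1}h_k+q\,r(q,\cdot)$, which converges uniformly to $(-1)^{k+1}h_k$. This proves \eqref{eq:leading}. The right side of \eqref{eq:leading} has empty interior, because $h_k$ is analytic and not constant.
\end{proof}

In particular, the sets $E_\infty^{lower}(X)$ and $E_\infty^{upper}(X)$ of \cite{DE} always equal $E_\infty(X)$. For $k=1$, the inclusion \eqref{eq:leading} on $\Sm$ and $\RP^m$ is the known inclusion in the extrinsic mean set. For even $k$, the diffusion means approach \emph{minima} of the first nonzero harmonic component of the distribution.

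\subsection{Shape of the Limit Set}

Let $F$ be a Cartan--M\"unzner polynomial and $j\geq1$. For $G=\{\pm1\}$, the harmonic $P_j(F)$ is $G$-invariant exactly when $gj$ is even. For connected $G$, it is invariant exactly when $F$ is, since $P_j$ takes each value only finitely often. Whenever it is invariant, $G$ permutes the level sets of $F$. Their images then partition $\M$, and we call them the \emph{leaves} of $F$. The leaves $\pi(F^{-1}(s))$ with $|s|<1$ are connected closed hypersurfaces.

\begin{Def}[Jacobi hypersurfaces]
A leaf $\pi(F^{-1}(s))$ with $|s|<1$ is a \emph{Jacobi hypersurface} if there is $j\ge2$ such that $P_j(F)$ is $G$-invariant and $P_j$ attains its maximum or its minimum over $[-1,1]$ at $s$.
\end{Def}

Only countably many leaves of a given $F$ qualify. On $\Sm$ and $\RP^m$, every $F$ contributes, including those with inhomogeneous level sets. For instance, $j=2$ gives $s=(m_2-m_1)/(m_1+m_2+6)$. We can now state the main result.

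\begin{Thm}\label{thm:main}\leavevmode
\begin{enumerate}[1)]
\item If $E_\infty(X)$ has codimension one, then $E_\infty(X)=N\cup B$, where $N$ is a Jacobi hypersurface and $B$ is a possibly empty subset of one other leaf of the same Cartan--M\"unzner polynomial.
\item Every Jacobi hypersurface equals $E_\infty(X)$ for some $X$ with a positive polynomial density.
\end{enumerate}
In particular, a connected hypersurface of $\M$ is a long time limit of diffusion mean sets if and only if it is a Jacobi hypersurface.
\end{Thm}
\begin{proof}
1) The variable $X$ is not uniform. Put $h=(-1)^{k+1}h_k$, with $k$ as in Theorem~\ref{thm:exist}. The lift of $E_\infty(X)$ is semialgebraic of dimension $m-1$, so it contains a connected real analytic hypersurface $\Sigma$. By \eqref{eq:leading}, $h$ is maximal on $\Sigma$. Theorem~\ref{thm:harm} gives $h=aP_j(F)$ and $\Sigma\subset L=F^{-1}(s)$ with $|s|<1$. Thus $N=\pi(L)$ is a Jacobi hypersurface. By Lemma~\ref{lem:sonin}, $\argmax h$ consists of $N$ and at most one other leaf. It remains to show that all of $L$ lies in $E_\infty(X)$.

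Use normal coordinates $(x,\theta)\in L\times[-\eta,\eta]$ on a closed tube around $L$. These are analytic. By Lemma~\ref{lem:sonin}, we can choose $\eta$ so small that $\partial_\theta^2h<0$ on the tube. For small $|q|$, the function $h+q\,r(q,\cdot)$ of Lemma~\ref{lem:expansion} then has a unique maximum point $\theta(q,x)$ on each normal segment. By the implicit function theorem, $\theta(q,x)$ is analytic, with $\theta(0,x)=0$. The maximum value is an analytic function
\[
\rho(q,x)=\sum_{i=0}^\infty q^i\rho_i(x),
\]
and the series converges uniformly on the compact set $L$ for small $|q|$. Every point of $A_q$ in the tube has the form $(x,\theta(q,x))$, where $x$ maximizes $\rho(q,\cdot)$.

Suppose that some $\rho_i$ is not constant, and take the first such index. Subtracting the preceding terms, dividing by $q^i$ and letting $q\downarrow0$, we see that every point of $E_\infty(X)\cap L$ maximizes $\rho_i$. So $\rho_i$ is constant on the open subset $\Sigma$ of the connected analytic manifold $L$, and hence on $L$. This is a contradiction.

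Thus $\rho(q,\cdot)$ is constant for all small $q$. Since $A_q$ converges to $E_\infty(X)$, it meets the tube for all small $q>0$. It then contains the entire graph $\{(x,\theta(q,x)):x\in L\}$, and these graphs converge to $L$.

\medskip
2) Let $N$ be a Jacobi hypersurface. Choose the sign of $h=\pm P_j(F)$ so that $h$ is maximal on $N$, and let $k$ be the index with $h\in V_k$. If $\argmax h=N$, the claim follows from \eqref{eq:realize}. Otherwise $\argmax h=N\cup N'$ for one other leaf $N'$, and we break the tie by a harmonic of higher degree.

Let $\mathcal{B}$ be the algebra of $G$-invariant elements of $\R[F]$. It equals $\R[F^2]$ if $G=\{\pm1\}$ and $g$ is odd, and $\R[F]$ otherwise. In either case its generator separates the leaves. The $G$-invariant harmonics among the $P_i(F)$ form an orthogonal basis of $\mathcal{B}$. If all those with $i>j$ took equal values on $N$ and $N'$, the functional $b\mapsto b(N)-b(N')$ would be bounded on $\mathcal{B}$ in the $L^2$ norm. But by the Weierstrass approximation theorem, there are $b_n\in\mathcal{B}$ with $b_n(N)\to1$, $b_n(N')\to0$ and $\|b_n\|_{L^2}\to0$. Hence there are $l>k$ and $h'\in V_l\cap\mathcal{B}$ with $h'(N)>h'(N')$.

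For small $\varepsilon>0$, let $X$ have density
\[
1+\varepsilon\big((-1)^{k+1}h+(-1)^{l+1}h'\big).
\]
By Lemma~\ref{lem:expansion}, for small $q>0$ we have $A_q=\argmax(h+\tau(q)h')$ with $\tau(q)>0$ and $\tau(q)\to0$. Every $y\in A_q$ satisfies $h'(y)\ge h'(N)$, because $h(y)\le h(N)$. So $E_\infty(X)$ lies in $N\cup N'$ and misses $N'$. Each $A_q$ is a nonempty union of leaves, and the leaves near $N$ are parallel to $N$. Therefore $E_\infty(X)=N$.
\end{proof}

\begin{Rm}
Hypersurfaces already occur for simple distributions. On $\RP^3$, let $X$ be uniform on the union of the lines $\{x_0=x_1=0\}$ and $\{x_2=x_3=0\}$. Then $\E[XX^T]$ is a multiple of the identity, so the extrinsic mean set of \cite{DE} is all of $\RP^3$. Put $F=x_0^2+x_1^2-x_2^2-x_3^2$, for which $\alpha=\beta=0$. By invariance under rotations of the two coordinate planes, $h_l$ is a positive multiple of $(P_l(1)+P_l(-1))P_l(F)$. Thus $k=2$, and \eqref{eq:leading} places $E_\infty(X)$ in the Clifford torus $\{F=0\}$. By the same invariance, $E_\infty(X)$ is this torus.
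\end{Rm}

In contrast to hypersurfaces, finite subsets of $\RP^m$ are subject to no restriction.

\begin{Lem}\label{lem:finite}
For every nonempty finite set $A\subset\RP^m$, $m\ge2$, there is $X$ with a positive polynomial density such that $E_t(X)=A$ for all large $t$.
\end{Lem}
\begin{proof}
By \eqref{eq:realize}, it suffices to find $k\geq1$ and $h\in V_k$ with $\argmax h=A$. Represent each point of $A$ by a unit vector $a$, and choose unit vectors $b_{a,1},\dots,b_{a,m+1}\perp a$, the first $m$ of which are linearly independent. We require that the projective lines spanned by the pairs $a,b_{a,j}$ are distinct, that each contains only one point of $A$, and that no point outside $A$ lies on three of them. The lines can be chosen one at a time, since each new line only has to differ from the earlier ones and avoid finitely many points.

Put $w_{a,j}(x)=\langle x,a\rangle+\mathrm{i}\langle x,b_{a,j}\rangle$. Then $|w_{a,j}|\le1$, with equality exactly on the corresponding line. The functions
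\[
\psi_a=\frac1{m+1}\sum_{j=1}^{m+1}\operatorname{Re}w_{a,j}^{2k},\qquad
\chi_{a,j}=\frac1{2k}\operatorname{Im}w_{a,j}^{2k}\quad(1\le j\le m)
\]
belong to $V_k$ and have $C^2$ norms $O(k^2)$. At $a$, the function $\psi_a$ has value $1$ and gradient $0$, while $\chi_{a,j}$ has value $0$ and gradient $b_{a,j}$.

Choose small disjoint closed balls $U_a$ around the points of $A$ such that $U_a$ meets no line belonging to another point. On $U_a$, all functions belonging to other points are exponentially small in $C^2$ as $k\to\infty$. So the matrix of values and gradients of our functions on $A$ converges exponentially fast to a fixed invertible block diagonal matrix. For large $k$, we can therefore add to $\sum_a\psi_a$ a linear combination of the $\psi_a$ and $\chi_{a,j}$ with exponentially small coefficients, so that the result $h$ has value $1$ and gradient $0$ on $A$. Then $h-\sum_a\psi_a\to0$ in $C^2$.

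Since the vectors $b_{a,j}$ are not all parallel, there is $c>0$ independent of $k$ with
\[
\psi_a(x)\le\frac1{m+1}\sum_{j=1}^{m+1}|w_{a,j}(x)|^2\le1-c\dist(x,a)^2\qquad\text{on }U_a .
\]
The difference $h-\psi_a$ vanishes at $a$ together with its gradient, and it tends to zero in $C^2(U_a)$. Hence $h<1$ on $U_a\setminus\{a\}$ for large $k$. Outside the interiors of the balls, the third largest of all the numbers $|w_{a,j}(x)|$ is bounded away from $1$, by compactness. There we have $h\le\frac2{m+1}+o(1)<1$ uniformly for large $k$.
\end{proof}

Together, these results answer our question completely on the projective plane.

\begin{Thm}\label{thm:rp2}
Let $\xi_j$ be the largest zero of the derivative of the Legendre polynomial of degree $2j$, so that $\xi_1=0$ and $\xi_2=\sqrt{3/7}$. A subset of $\RP^2$ equals $E_\infty(X)$ for some random variable $X$ if and only if it is one of the following:
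\begin{enumerate}[1)]
\item the whole space, which occurs only for uniform $X$;
\item a nonempty finite set;
\item a circle $\{[y]:|\langle y,v\rangle|=\xi_j\}$, where $v$ is a unit vector and $j\ge1$.
\end{enumerate}
\end{Thm}
\begin{proof}
By Theorem~\ref{thm:exist}, the limit is nonempty and semialgebraic, and it has dimension two only for uniform $X$. If it has dimension zero, it is finite. All nonempty finite sets occur by Lemma~\ref{lem:finite}.

For $m=2$, Theorem~\ref{thm:CM} forces $g=m_1=m_2=1$. So $F=\langle\cdot,v\rangle$, the Jacobi polynomials are the Legendre polynomials, and those of even degree give the invariant harmonics. By Lemma~\ref{lem:sonin}, the Jacobi hypersurfaces are exactly the circles in 3), and they all occur by Theorem~\ref{thm:main}. Conversely, let the limit have dimension one. In the proof of Theorem~\ref{thm:main}, the harmonic $h$ is then maximal exactly on the levels $F=\pm\xi_j$ for some $j$. These form a single leaf in $\RP^2$, so $B$ is empty.
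\end{proof}

\section{Outlook}

On spheres and on real, complex and quaternionic projective spaces, the long time limit of the diffusion mean sets exists for every distribution, and the connected hypersurfaces among these limits are exactly the Jacobi hypersurfaces. A list of all limit sets has been obtained only for $\RP^2$. In general, we have not determined which sets of codimension at least two occur, nor which sets $B$ can accompany a hypersurface in Theorem~\ref{thm:main}. By \eqref{eq:realize} and \eqref{eq:leading}, the first of these problems is closely tied to the description of the maximum sets of spherical harmonics.

The proof of Theorem~\ref{thm:harm} relies on the degree filtration of polynomials on the sphere, but its conclusion can be phrased without polynomials. This suggests the following extension, which we have not proved.

\begin{Conj}
Let $\Sigma$ be a connected hypersurface of critical points of a nonconstant Laplace eigenfunction on a connected compact symmetric space. Then, locally, $\Sigma$ and all nearby parallel hypersurfaces have constant mean curvature.
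\end{Conj}

A natural first case is the Cayley plane, the only compact symmetric space of rank one and dimension at least two which is not treated here.

\end{document}
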